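# Best Posterior Convergence Rates of Gaussian Process Regression Under Thick-Tailed Errors: A Sharp Threshold for Translation-Invariant Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we ask how fast the posterior can converge in nonparametric regression when the Gaussian process prior is chosen as well as possible. Lower bounds covering all such priors are known for normal errors, where conjugacy is available. We treat double exponential and Student-$t$ errors, where it is not.

The covariates are uniform on the unit cube, and the prior may depend on the sample size $n$. Rates are required to hold uniformly over a bounded class of regression functions that is closed under translations modulo one. Let $r_{\rm lin}$ be the exponent of the best squared error rate of a Fourier projection estimator over the class.

We prove that, under either thick-tailed law, no sequence of Gaussian process priors achieves a squared Hellinger rate $n^{-r}$ with $r>\max(r_{\rm lin},1/2)$. If $r_{\rm lin}\ge 1/2$, the best Kullback–Leibler exponent is exactly $r_{\rm lin}$ for normal, double exponential and Student-$t$ errors alike. The constant $1/2$ cannot be lowered: on every periodic Barron class with $r_{\rm lin}<1/2$, these thick-tailed errors allow Gaussian process priors to beat the linear rate by a power of $n$. For the translates of a step function the best exponent is $1/2$, so the rate close to $n^{-1}$ asserted by Chatterjee and Bhattacharya (2018) does not hold in general.

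**Keywords:** *Double exponential distribution; Gaussian process; Kullback–Leibler divergence rate; Lower bound; Matrix rigidity; Posterior convergence.*

## 1 Introduction

Gaussian processes are the most common priors in Bayesian nonparametric regression, and they are often combined with thick-tailed errors to guard against outliers (Rasmussen and Williams, 2006). Posterior consistency with normal and non-normal errors is studied by Choi and Schervish (2007) and Choi (2009). For a given prior, van der Vaart and van Zanten (2008) provide upper bounds on the rate of convergence, and Castillo (2008) provides lower bounds.

Less is known about bounds that hold for every Gaussian process prior at once. Agapiou and Wang (2024) obtain one for Besov balls, and Giordano, Ray and Schmidt-Hieber (2022) obtain one for generalized additive functions. Both work with Gaussian white noise. The posterior mean is then linear in the data, so it shares the limitations of linear estimators familiar from Korostelev and Tsybakov (1993) and Donoho and Johnstone (1998). With thick-tailed errors the posterior mean is nonlinear, and with Student-$t$ errors the posterior can be multimodal. We know of no corresponding lower bound in these cases.

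In this article we determine, for bounded translation-invariant classes and uniform covariates, the range of rates in which the linear barrier always survives. It survives whenever the linear rate is $n^{-1/2}$ or faster on the squared scale. Every slower polynomial linear rate is beaten on some class.

The examples rest on the non-rigidity of Fourier matrices, discovered by Alman and Williams (2017) and Dvir and Liu (2019). Malykhin (2020) carried the idea over to $L^p$ approximation of Walsh functions for $p<2$. Sinai (2026) treated the trigonometric system, and Malykhin (2026) obtained a polynomial saving in dimension for it, with consequences for weighted Wiener classes. We claim no novelty for this approximation phenomenon. Our contributions are the lower bound for all Gaussian process priors, and the proof that it ends exactly where the posterior can begin to exploit non-rigidity.

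### 1.1 A briefing of the rate assertion of Chatterjee and Bhattacharya

Chatterjee and Bhattacharya (2018) apply the theory of Shalizi (2009) to regression with normal, double exponential and more general thick-tailed errors. The true regression function is only assumed bounded. Let $h(\theta)$ be the Kullback–Leibler (KL) divergence rate, $h(\Theta)$ its essential infimum under the prior, and $\mathcal D_n$ the data. Their Section 2.3 asserts that, almost surely,
$$
\pi\big(h(\theta)\le h(\Theta)+\varepsilon_n\mid\mathcal D_n\big)\to1
\quad\text{whenever }\varepsilon_n\downarrow0\text{ and }n\varepsilon_n\to\infty. \tag{1.1}
$$

Thus the rate is asserted to be nearly $n^{-1}$, and to be the same for all these error laws. We find the best possible exponent when $r_{\rm lin}\ge1/2$, and show that this is exactly the range in which independence of the error law is guaranteed. Mildner (2026) has recently reported errors in Shalizi's proofs. None of Shalizi's results is used here.

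Section 2 gives the setup, the main theorem and its consequences. Section 3 shows that the threshold is sharp, and Section 4 concludes. The detailed proofs are in the supplement.

## 2 The Gaussian process regression setup

Consider the model
$$
y_i=\eta(x_i)+\sigma\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\phi,\qquad i=1,\dots,n,
$$
with parameter $\theta=(\eta,\sigma)$ and true value $\theta_0=(\eta_0,\sigma_0)$. Write $p_\theta$ for the density of $(x_1,y_1)$, and put
$$
h(\theta)=\int p_{\theta_0}\log\frac{p_{\theta_0}}{p_\theta},\qquad
H^2(\theta)=\int\big(\sqrt{p_\theta}-\sqrt{p_{\theta_0}}\big)^2\le h(\theta).
$$

### 2.1 Assumptions and their discussion

**(A1)** The covariates $x_1,x_2,\dots$ are independent and uniform on $[0,1]^d$, and independent of the errors.

**(A2)** The known density $\phi$ is standard normal, double exponential, or Student-$t$ with any fixed positive degrees of freedom. We call the last two *thick-tailed*. The true scale $\sigma_0>0$ is fixed.

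**(A3)** Under the prior $\pi_n$, the function $\eta$ is a Gaussian process with continuous paths, and $\sigma$ is independent of $\eta$. The mean function, the covariance function and the law of $\sigma$ are arbitrary. They may depend on $n$, but not on the data.

**(A4)** The function $\eta_0$ belongs to a non-empty class $\mathcal F$ of Borel functions bounded by one in absolute value. The class is closed under translations modulo one.

#### 2.1.1 Discussion of the assumptions

Condition (A3) covers rescaled and truncated priors, and both known and unknown error scales. Since it allows a prior centred at the truth, a lower bound must refer to a class of truths. Condition (A4) says that the locations of the features of $\eta_0$ are unknown. It requires neither convexity of the class nor continuity of its members.

Let $r_{\rm KL}(\mathcal F)$ be the supremum of those $r\in(0,1)$ for which some sequence of priors satisfying (A3) has
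$$
\sup_{\eta_0\in\mathcal F}E_{\theta_0}\,\pi_n\big(h(\theta)>n^{-r}\mid\mathcal D_n\big)\to0 .
$$
The supremum of the empty set is zero. Define $r_{\rm H}(\mathcal F)$ in the same way with $H^2$ in place of $h$. Both exponents depend on $\phi$, and $r_{\rm KL}\le r_{\rm H}$.

To define the benchmark, let $e_k(x)=e^{2\pi i k\cdot x}$ for $k\in\mathbb Z^d$, let $\hat f(k)$ denote Fourier coefficients, and set
$$
T(K)=\inf_{|\Lambda|\le K}\ \sup_{f\in\mathcal F}\sum_{k\notin\Lambda}|\hat f(k)|^2,\qquad
a=\liminf_{K\to\infty}\frac{\log(1/T(K))}{\log K},\qquad
r_{\rm lin}=\frac a{1+a}.
$$
We take $r_{\rm lin}=1$ if $a=\infty$. Thus $r_{\rm lin}$ is the exponent obtained by balancing the squared bias $T(K)$ of a Fourier projection estimator against its variance $K/n$.

### 2.2 Posterior convergence and low-dimensional approximation

Define
$$
\rho(u)=u^2,\qquad \rho(u)=\min(u^2,|u|),\qquad \rho(u)=\log(1+u^2)
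$$
for normal, double exponential and Student-$t$ errors, respectively. Let $\kappa(u,\sigma)$ be the KL divergence from the law of $\sigma_0\epsilon_1$ to that of $u+\sigma\epsilon_1$. Let $e^{-b(u,\sigma)}$ be the Hellinger affinity of these laws. Then $h(\theta)=\int\kappa(\eta-\eta_0,\sigma)\,dx$.

**Lemma 2.1.** *Assume (A1) and (A2).*

*(i) For $\sigma$ in a compact subinterval of $(0,\infty)$ containing $\sigma_0$, there are $c,C>0$ such that, for all $u$,*
$$
c\{\rho(u)+(\sigma-\sigma_0)^2\}\le 2b(u,\sigma)\le\kappa(u,\sigma)\le C\{\rho(u)+(\sigma-\sigma_0)^2\}.
$$

*(ii) If $H^2(\theta)$ is below a positive constant, then*
$$
\int\min\{(\eta-\eta_0)^2,1\}\,dx+(\sigma-\sigma_0)^2\le CH^2(\theta).
$$

To treat the error laws together, put
$$
\Delta=h,\ \ \ell(u)=u^2\quad\text{(normal errors)};\qquad
\Delta=H^2,\ \ \ell(u)=\min(u^2,1)\quad\text{(thick-tailed errors)}.
$$
The next result takes the place of conjugacy. Convergence at rate $n^{-r}$ forces the truth, evaluated at the covariates, to be close to a linear space of dimension about $n^{1-r}$.

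**Theorem 1.** *Assume (A1)–(A3), fix $r\in(0,1)$, and let $K_n=n^{1-r}\log^7n$. For large $n$ there is a linear subspace $V_n\subset\mathbb R^n$ of dimension at most $K_n$, determined by $\pi_n$ and $x_1,\dots,x_{2n}$ and not by $\eta_0$, such that*
$$
\Big[E_{\theta_0}\pi_n(\Delta\le n^{-r}\mid\mathcal D_n)\Big]^2
\le16\,P\Big(\inf_{v\in V_n}\sum_{i=1}^n\ell\big(v_i-\eta_0(x_i)\big)<K_n\Big)+o(1), \tag{2.1}
$$
*uniformly over bounded Borel functions $\eta_0$.*

### 2.3 Rate of convergence

For thick-tailed errors, the event in (2.1) allows a fraction of about $n^{-r}$ of the coordinates to be fitted arbitrarily badly. A random subsample of size somewhat below $n^r$ avoids all of them. Such a subsample is larger than the dimension $n^{1-r}$ precisely when $r>1/2$. This is the source of the threshold in our main result.

**Theorem 2.** *Assume (A1)–(A4).*

*(i) For normal errors, $r_{\rm KL}=r_{\rm lin}$.*

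*(ii) For double exponential and Student-$t$ errors,*
$$
r_{\rm KL}\le r_{\rm H}\le\max(r_{\rm lin},1/2).
$$

*(iii) For these two error laws, $r_{\rm KL}=r_{\rm H}=r_{\rm lin}$ whenever $r_{\rm lin}\ge1/2$.*

Part (i) is the analogue, for random covariates and unknown scale, of the white noise results cited in the introduction. The main assertion is (ii).

### 2.4 Consequences for discontinuous and spatially inhomogeneous functions

Let $d=1$, and let $\eta_\tau$ be the indicator of $[\tau,\tau+1/2)$ modulo one. Its squared Fourier coefficients are $(\pi k)^{-2}$ for odd $k$ and zero for even $k\ne0$. Hence $T(K)\asymp K^{-1}$ for this class.

**Corollary 2.1.** *Assume (A1)–(A3). For $\mathcal F=\{\eta_\tau:0\le\tau<1\}$, we have $r_{\rm KL}=1/2$ under all three error laws. Moreover, for every sequence of priors and every $r>1/2$, almost every $\tau$ satisfies*
$$
\liminf_{n\to\infty}E_{(\eta_\tau,\sigma_0)}\,\pi_n(h\le n^{-r}\mid\mathcal D_n)=0 .
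$$

Take a fixed prior with smooth paths and full support in $C[0,1]$, such as the squared exponential process. Let $\sigma$ be uniform on an interval around $\sigma_0$. The assumptions of Chatterjee and Bhattacharya then hold with $h(\Theta)=0$, and Corollary 2.1 contradicts (1.1). No other Gaussian process prior raises the exponent above $1/2$ on this class.

Next let $\mathcal F$ be a ball in the periodic Besov space $B^s_{p,q}$, where $1\le p<2$ and $s>d/p$. Use a translation-invariant norm and a radius small enough for (A4), and put $s'=s-d/p+d/2$.

The embedding into $B^{s'}_{2,\infty}$ gives $T(K)\le CK^{-2s'/d}$. Conversely, the ball contains smooth bumps of width $1/N$ and height $cN^{d/p-s}$. Their squared $L^2$ norms have order $N^{-2s'}$, and their squared Fourier coefficients are $O(N^{-2s'-d})$. Hence $a=2s'/d>1$.

**Corollary 2.2.** *Under (A1)–(A3), these Besov balls have $r_{\rm KL}=2s'/(2s'+d)$ for all three error laws. For thick-tailed errors, $r_{\rm H}$ has the same value.*

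This is smaller than the familiar nonlinear exponent $2s/(2s+d)$. The suboptimality found by Agapiou and Wang (2024) therefore persists under thick-tailed errors.

## 3 The Barron class setup

Write $|k|=\max_j|k_j|$. For $s>0$, consider the periodic version of the class of Barron (1993),
$$
\mathcal B_s=\Big\{f\text{ real and continuous}:\ \sum_k(1+|k|)^s|\hat f(k)|\le1\Big\}.
$$
It satisfies (A4). Keeping the lowest frequencies gives $T(K)\le CK^{-2s/d}$. Any set of $K$ frequencies omits some $k$ with $|k|\le CK^{1/d}$, and a single cosine at that frequency gives the reverse inequality. Hence $r_{\rm lin}=2s/(2s+d)$, and Theorem 2 settles the case $s\ge d/2$.

**Theorem 3.** *Assume (A1)–(A3), and let $0<s<d/2$.*

*(i) There is $\tau=\tau(s,d)\in(0,1)$ such that, for double exponential and Student-$t$ errors,*
$$
r_{\rm KL}(\mathcal B_s)\ge\frac{2s}{2s+(1-\tau)d}>r_{\rm lin}(\mathcal B_s).
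$$
*The priors can be taken to be centred, $n$-dependent and supported on trigonometric polynomials, with $\sigma$ uniform on any fixed compact interval around $\sigma_0$ in $(0,\infty)$.*

*(ii) For normal errors with known $\sigma_0$, no sequence of Gaussian process priors attains a squared Hellinger rate $n^{-r}$ with $r>r_{\rm lin}(\mathcal B_s)$, uniformly over $\mathcal B_s$.*

As $s$ ranges over $(0,d/2)$, the exponent $r_{\rm lin}$ ranges over $(0,1/2)$. So the constant $1/2$ in Theorem 2 is the best possible in every dimension.

Part (ii) shows that the gain is not caused merely by the different forms of $h$ under different error laws. By Lemma 2.1(ii), posterior draws in part (i), clipped to $[-1,1]$, converge at the improved rate in squared $L^2$ distance.

## 4 Conclusion

For bounded translation-invariant classes and uniform covariates, linear rates of $n^{-1/2}$ or faster limit Gaussian process priors under all three error laws. Slower linear rates need not do so. A thick-tailed likelihood tolerates large errors on small sets, and a suitably chosen linear space can use this freedom to fit many more frequencies than it has dimensions.

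We have determined polynomial exponents, not logarithmic factors. The number $\tau$ supplied by our proof is small, and we do not know the exact exponent of $\mathcal B_s$ for $s<d/2$. We also do not know whether a single prior, not depending on $n$, achieves a gain throughout that range.

# Supplementary Material

## S-1 Preliminaries

Constants $c,C$ may change between occurrences and never depend on $n$ or $\eta_0$. "With high probability" means with probability tending to one, uniformly in $\eta_0$. We write $R_n(\theta)$ for the likelihood ratio of $\theta$ to $\theta_0$ based on $n$ observations.

Each $\rho$ increases with $|u|$, while $\rho(u)/u^2$ does not increase with $|u|$. We have
$$
\tfrac12\min(u^2,1)\le\rho(u)\le u^2,\qquad \rho(u+v)\le4\rho(u)+4\rho(v),\qquad \ell(u+v)\le2\ell(u)+2\ell(v). \tag{S.1}
$$

### S-1.1 Three standard facts

**(P1)** Suppose that likelihood ratios $R(\theta)$ satisfy $ER(\theta)=1$ and $E[-\log R(\theta)]\le k$. Then, for any non-random probability measure $\nu$ and any $z>0$,
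$$
P\Big(\int R\,d\nu>z\Big)\le\frac1z,\qquad P\Big(\int R\,d\nu<e^{-z}\Big)\le\frac{k+1}z .
$$
The first bound is Markov's inequality and needs only $ER=1$. The second follows from the inequalities of Jensen and Markov, since $E(\log R)_-\le k+ER$.

**(P2)** Let $U\subset\mathbb Z^d$ be finite, and let $z_1,\dots,z_m$ be independent and uniform. The Gram matrix of the vectors $(e_k(z_j))_{j\le m}$, $k\in U$, has all its eigenvalues in $[m/2,2m]$ with probability at least $1-2|U|e^{-m/(8|U|)}$. This is the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1).

**(P3)** Let $\gamma$ be a finite-dimensional Gaussian measure whose covariance has eigenvalues at most one, and let $\Phi$ be the standard normal distribution function. If $\gamma(B)=\Phi(-z)$, the open $u$-neighbourhood of $B$ has measure at least
$$
\Phi(-z+u)\ge e^{uz-u^2/2}\,\Phi(-z).
$$
The first bound is the Gaussian isoperimetric inequality (Borell, 1975). The second follows by shifting the normal density.

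### S-1.2 Proof of Lemma 2.1

Jensen's inequality gives $2b\le\kappa$. For normal and double exponential errors, $\kappa$ equals, respectively,
$$
\log\frac\sigma{\sigma_0}-\frac12+\frac{\sigma_0^2+u^2}{2\sigma^2},
\qquad
\log\frac\sigma{\sigma_0}-1+\frac{|u|+\sigma_0e^{-|u|/\sigma_0}}\sigma .
$$
Both functions are twice continuously differentiable. So is $\kappa$ for Student-$t$ errors, because the first two derivatives of the log density in $(u,\sigma)$ are bounded. In each case $\kappa$ has minimum zero at $(0,\sigma_0)$ and is $O(\rho(u))$ for large $|u|$. This proves the upper bound in (i).

Near $(0,\sigma_0)$, the lower bound holds because these location-scale families are differentiable in quadratic mean, with non-singular information. On compact sets away from that point, $b$ is continuous and positive. For large $|u|$, split the affinity integral at $u/2$ and apply Cauchy–Schwarz. This gives
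$$
e^{-b(u,\sigma)}\le2P(|\epsilon_1|>c|u|)^{1/2},
$$
and hence $b\ge c\rho(u)$.

For (ii), compare the largest probabilities that the two laws give to an interval of length $2\sigma_0$. Their total variation distance is at least
$$
\big|P(|\epsilon_1|\le1)-P(|\epsilon_1|\le\sigma_0/\sigma)\big|\ge c\min(|\sigma-\sigma_0|,1),
$$
whatever the value of $u$. So small $H^2$ implies $(\sigma-\sigma_0)^2\le CH^2$. Now apply (i) to $H^2=2\int(1-e^{-b})\,dx$. ∎

## S-2 Proof of Theorem 1

As in Castillo (2008), we show that a set has little posterior mass by finding a set that fits the data nearly as well and has far more prior mass. The following lemma produces such a set for an arbitrary Gaussian measure.

### S-2.1 Growth of Gaussian measures

**Lemma S-2.1.** *Let $N\ge8$, $t\ge1$ and $L\ge\log N$. Let $\gamma$ be a Gaussian measure on $\mathbb R^N$ with mean $\mu$, and let $V_0$ be the span of the leading $\min(\lceil20tL\rceil,N)$ eigenvectors of its covariance. Let $f\in\mathbb R^N$, and let*
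$$
B\subset\Big\{v:\sum_i\min\{(v_i-f_i)^2,1\}\le t\Big\}
$$
*be a Borel set, with open $7\sqrt t$-neighbourhood $B^+$. If every point of $B$ is at distance greater than $8\sqrt t\,L$ from $\mu+V_0$, then*
$$
\gamma(B^+)\ge e^{tL}\gamma(B).
$$

*Proof.* Suppose that $\gamma(B^+)<e^{tL}\gamma(B)$. Then $\gamma(B)>0$ and $V_0\ne\mathbb R^N$. We first bound the covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

Partition $B$ according to the set $S=\{i:|v_i-f_i|>1\}$, which has at most $t$ elements. There are at most $(N+1)^t\le e^{2tL}$ pieces, so some piece $B_S$ has $\gamma(B_S)\ge e^{-2tL}\gamma(B)$. After the coordinates in $S$ are deleted, $B_S$ lies in a ball of radius $\sqrt t$.

Fix $j>20tL$ with $\lambda_j>0$. The vectors in the span of the leading $j$ eigenvectors that vanish on $S$ form a space of dimension at least $j-t$. By a comparison of volumes, its ball of radius $6\sqrt t$ contains a $3\sqrt t$-separated set $Z$ with $|Z|\ge2^{j-t}$.

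The sets $B_S+z$, $z\in Z$, are disjoint subsets of $B^+$, and so are the sets $B_S-z$. The Cameron–Martin formula gives
$$
\gamma(B_S+z)+\gamma(B_S-z)\ge2e^{-\|z\|^2/(2\lambda_j)}\gamma(B_S).
$$
Summing over $Z$ yields
$$
(j-t)\log2\le3tL+18t/\lambda_j .
$$
Since $t\log2+3tL\le j/5$, it follows that $\lambda_j\le40t/j$.

Write $\gamma=\gamma_1\otimes\gamma_2$ on $(\mu+V_0)\times V_0^\perp$, with $\gamma_2$ centred. As $L\ge2$, the covariance of $\gamma_2$ has eigenvalues at most one and trace at most $40tL$. Therefore $\int e^{\|z\|^2/4}d\gamma_2\le e^{20tL}$.

Every section of $B$ in the direction $V_0^\perp$ lies in $\{\|z\|>8\sqrt tL\}$. Its $\gamma_2$-measure is therefore at most
$$
e^{20tL-16tL^2}\le e^{-4tL^2}\le\Phi(-2\sqrt tL).
$$
By (P3) with $u=\sqrt t$, the corresponding section of $B^+$ has measure at least $e^{2tL-t/2}\ge e^{tL}$ times as large. Integrating against $\gamma_1$ gives a contradiction. ∎

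### S-2.2 Construction of $V_n$

Put $t=n^{1-r}\log^2n$ and $L=\log^2n$. For normal errors let $N=n$. For thick-tailed errors let $N=n+m$, where $m=\lfloor n^r/\log n\rfloor$. The prior remains $\pi_n$ when we use $N$ observations.

Condition on $x_1,\dots,x_N$. Let $\gamma$ be the prior law of $v=(\eta(x_i))_{i\le N}$, and take $\mu$ and $V_0$ from Lemma S-2.1. Define $V_n$ by restricting $\mathbb R\mu+V_0$ to the first $n$ coordinates. Then $\dim V_n\le20tL+2\le K_n$.

With $u_i=v_i-\eta_0(x_i)$, define
$$
A=\Big\{v:\sum_{i\le N}\ell(u_i)\le t\Big\},\qquad
A'=\Big\{v:\sum_{i\le N}\ell(u_i)\le100t\Big\},\qquad
I=\{\sigma:N(\sigma-\sigma_0)^2\le t\}.
$$
By (S.1), $A'$ contains the $7\sqrt t$-neighbourhood of $A$.

Call the design *bad* if the event on the right of (2.1) fails. For large $n$ we have $2t+128tL^2<K_n$. On a bad design, every point of $A$ is therefore farther than $8\sqrt tL$ from $\mu+V_0$, and Lemma S-2.1 applies to every Borel subset of $A$.

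### S-2.3 The marginal likelihood on bad designs

For thick-tailed errors, let $\psi=\log\phi(0)-\log\phi$ and set
$$
\omega(v,\sigma)=\exp\Big\{-\sum_{i:|u_i|>1}\psi(u_i/\sigma)\Big\}.
$$
Let $R^\circ$ be the likelihood ratio formed only from the indices with $|u_i|\le1$. For normal errors, set $\omega=1$ and $R^\circ=R_N$.

These definitions have three properties, the first two being trivial for normal errors.

**(a)** If $v\in A$, $\sigma\in I$ and $\|z\|<7\sqrt t$, then $\omega(v+z,\sigma)\ge e^{-Ct}\omega(v,\sigma)$.

Indeed, at most $101t$ indices enter the two sums. Since $\psi$ is Lipschitz, each term changes by at most $C(1+|z_i|)$, and Cauchy–Schwarz applies.

**(b)** With high probability, $|\log R_N-\log(\omega R^\circ)|\le Ct\log n$ throughout $A'\times I$.

Indeed, both thick-tailed laws satisfy $|\psi(u+z)-\psi(u)|\le\psi(z)+C$ and $\psi(2z)\le4\psi(z)$. With high probability, $\max_i\psi(\epsilon_i)\le C\log n$. Each of the at most $100t$ omitted log likelihood ratios then equals $-\psi(u_i/\sigma)+O(\log n)$.

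**(c)** Conditionally on the design, $ER^\circ=1$ and $E[-\log R^\circ]\le Ct$ on $A'\times I$. This follows from Lemma 2.1(i).

Let $W$ and $W'$ be the prior integrals of $\omega$ over $A\times I$ and $A'\times I$. On a bad design, apply Lemma S-2.1 to the level sets $\{v\in A:\omega(v,\sigma)>\lambda\}$. By (a),
$$
\gamma\{v\in A':\omega>e^{-Ct}\lambda\}\ge e^{tL}\,\gamma\{v\in A:\omega>\lambda\}.
$$
Integrating over $\lambda>0$ and then over $\sigma\in I$ gives $W'\ge e^{tL-Ct}W$.

Now apply (P1) to the normalized measures $\omega\,d\pi_n$ on the two sets, and use (b) and (c). With high conditional probability, uniformly over bad designs,
$$
\int R_N\,d\pi_n\ge e^{-Ct\log n}W'\ge e^{tL/2}W,
\qquad
\int_{A\times I}R_N\,d\pi_n\le e^{Ct\log n}W. \tag{S.2}
$$
If $W=0$, the set $A\times I$ has prior probability zero. In either case,
$$
E\,\pi_n(A\times I\mid\mathcal D_N)\le P(\text{the design is not bad})+o(1). \tag{S.3}
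$$

### S-2.4 Completion of the proof

Write $\mathcal E=\{\theta:\Delta(\theta)\le n^{-r}\}$ and $p=E\pi_n(\mathcal E\mid\mathcal D_n)$. By Lemma 2.1, for large $n$ every $\theta\in\mathcal E$ has $\sigma\in I$ and $\int\ell(\eta-\eta_0)\le Cn^{-r}$.

*Normal errors.* For each $\theta\in\mathcal E$, Markov's inequality gives $P(v\notin A)\le C/\log^2n$. Hence $\pi_n(\mathcal E)\le2W$ with high probability. By (P1), also $\int_{\mathcal E}R_n\,d\pi_n\le\pi_n(\mathcal E)\log n$ with high probability. The first inequality in (S.2) now gives
$$
p\le P(\text{the design is not bad})+o(1),
$$
which implies (2.1).

*Thick-tailed errors.* Let $R'$ be the likelihood ratio of the $m$ additional observations, and put
$$
\mathcal E'=\Big\{\theta\in\mathcal E:\ R'\ge\tfrac12,\ \sum_{n<i\le N}\ell(u_i)\le1\Big\}.
$$
For $\theta\in\mathcal E$,
$$
E(\sqrt{R'}-1)^2\le mn^{-r}\le\frac1{\log n},\qquad E\sum_{n<i\le N}\ell(u_i)\le\frac C{\log n}.
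$$
The additional observations are independent of $\mathcal D_n$, so $E\pi_n(\mathcal E'\mid\mathcal D_n)\ge p-o(1)$.

We may assume $p>0$. By (P1), the normalizing factor $\int R'\,d\pi_n(\cdot\mid\mathcal D_n)$ exceeds $4/p$ with probability at most $p/4$. Bayes' formula therefore gives
$$
E\,\pi_n(\mathcal E'\mid\mathcal D_N)\ge\frac p8\Big(p-\frac p4-o(1)\Big)\ge\frac{p^2}{16}-o(1).
$$

Draw $\theta$ from $\pi_n(\cdot\mid\mathcal D_N)$. Its joint law with the data is unchanged when the $N$ observations are permuted. So, for events involving only $\theta$ and the sums of the $\ell(u_i)$, the last $m$ indices may be replaced by a uniformly random $m$-subset.

If $\sum_{i\le N}\ell(u_i)>t$, the sum over that subset has mean at least $mt/N\ge\frac14\log n$. Its variance is at most its mean, because $0\le\ell\le1$. By Chebyshev's inequality, it is at most one with probability $O(1/\log n)$. Consequently
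$$
E\,\pi_n(A\times I\mid\mathcal D_N)\ge p^2/16-o(1).
$$
Together with (S.3), this proves (2.1). ∎

## S-3 Proof of the lower bounds in Theorem 2

There is nothing to prove if $a=\infty$. Assume $a<\infty$, so that $T(K)>0$ for all $K$.

### S-3.1 A least favourable family

**Lemma S-3.1.** *Along a sequence $J\to\infty$, there are sets $U\subset\mathbb Z^d$ with $|U|\le3J$ and random functions $f\in\mathcal F$ with the following properties. The function $f$ is an independent uniform translate of a random function taking finitely many values. Moreover, $g=f-\sum_{k\in U}\hat f(k)e_k$ satisfies*
$$
\|g\|_2^2=J^{-a+o(1)},\qquad
\|g\|_\infty^2\le J^{(1-a)_++o(1)},\qquad
\sup_kE|\hat g(k)|^2\le J^{-1-a+o(1)},
$$
*uniformly over the realizations of $f$.*

*Proof.* We have $T(K)\le K^{-a+o(1)}$ for all $K$. Since $T$ is non-increasing, we also have $T(6J)\ge J^{-a-o(1)}$ along a sequence $J=2^j$.

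Choose sets $\Lambda_i$ with $|\Lambda_i|\le2^i$, outside which every $f\in\mathcal F$ has squared Fourier mass at most $2T(2^i)$. Put $U_i=\Lambda_0\cup\dots\cup\Lambda_i$, so that $|U_j|\le2J$.

Consider weights $w:\mathbb Z^d\to[0,1]$ with $\sum_kw_k\le3J$. At most $6J$ of them exceed $1/2$, so
$$
\sup_{f\in\mathcal F}\sum_k(1-w_k)|\hat f(k)|^2\ge T(6J)/2 .
$$
These weights form a compact convex set in the product topology. For finitely supported laws $\nu$ on $\mathcal F$, the quantity $\sum_k(1-w_k)E_\nu|\hat f(k)|^2$ is affine in each argument and continuous in $w$. By the minimax theorem (Fan, 1953), some $\nu$ makes it at least $T(6J)/3$ for every $w$.

Form $U$ by adding to $U_j$ the $J$ remaining frequencies with the largest values of $E_\nu|\hat f(k)|^2$. Then
$$
E_\nu\|g\|_2^2\ge T(6J)/3,\qquad \|g\|_2^2\le2T(J),\qquad E_\nu|\hat g(k)|^2\le2T(J)/J .
$$
The event $\|g\|_2^2\ge T(6J)/6$ has probability at least $T(6J)/(12T(J))=J^{-o(1)}$. Condition on it, and then translate uniformly. This gives the first and third assertions.

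For the second, apply Cauchy–Schwarz to the blocks $U_i\setminus U_{i-1}$ and $U\setminus U_j$:
$$
\|g\|_\infty\le1+\sum_{k\in U}|\hat f(k)|
\le2+\sum_{i=1}^{j+1}\big\{2^{i+1}T(2^{i-1})\big\}^{1/2}
\le J^{(1-a)_+/2+o(1)}.\qquad∎
$$

### S-3.2 Restriction to a subsample

Passing to a submatrix that avoids all exceptional entries is a classical device in the study of matrix rigidity; see Friedman (1993). We need a version that also tolerates small errors in the remaining entries.

For normal errors, fix $r\in(r_{\rm lin},1)$. Then $r/(1-r)>a$, so we can choose $\alpha,\beta$ with
$$
\beta(1-r)<1,\qquad \beta r>a,\qquad \max(a,1)<\alpha<\beta. \tag{S.4}
$$
For thick-tailed errors, fix $r\in(\max(r_{\rm lin},1/2),1)$. Then $r/(1-r)>\max(a,1)$, so we can also require
$$
\alpha<\beta r. \tag{S.5}
$$

Let $n=\lceil J^\beta\rceil$ and $m=\lceil J^\alpha\rceil$. Take $f$ and $g$ from Lemma S-3.1, independently of the covariates. Independently choose a uniform $m$-subset $S$ of $\{1,\dots,n\}$.

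The corresponding covariates $z_1,\dots,z_m$ are independent and uniform. Let $F,G\in\mathbb C^m$ be the vectors of values of $f,g$ at these points. Let $V$ be the complex span of the restriction of $V_n$ to $S$. We claim that, with probability tending to one,
$$
\operatorname{dist}(F,V)^2\ge mJ^{-a-o(1)}. \tag{S.6}
$$

Let $\mathcal U$ be the span of the vectors $(e_k(z_j))_{j\le m}$, $k\in U$. Let $\mathcal W$ be the orthogonal complement of $\mathcal U$ in $\mathcal U+V$. Then $\dim\mathcal W\le K_n$, and $\mathcal W$ is independent of $f$. Since $F-G\in\mathcal U$,
$$
\operatorname{dist}(F,V)^2\ge\|G\|^2-\|P_{\mathcal U}G\|^2-\|P_{\mathcal W}G\|^2,
$$
where $P_{\mathcal U}$ and $P_{\mathcal W}$ are orthogonal projections. We bound the three terms in turn.

*First term.* Given $f$, the variable $\|G\|^2$ has mean $m\|g\|_2^2$. Its variance divided by its squared mean is at most
$$
\frac{\|g\|_\infty^2}{m\|g\|_2^2}\le J^{\max(a,1)-\alpha+o(1)}\to0 .
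$$
Hence $\|G\|^2\ge mJ^{-a-o(1)}$ with probability tending to one.

*Second term.* Since $\alpha>1$, (P2) shows that, with probability tending to one,
$$
\|P_{\mathcal U}G\|^2\le\frac2m\sum_{k\in U}\Big|\sum_jg(z_j)\overline{e_k(z_j)}\Big|^2 .
$$
As $\hat g$ vanishes on $U$, the right side has expectation $2|U|E\|g\|_2^2\le mJ^{-a-(\alpha-1)+o(1)}$.

*Third term.* Put $p_k=E|\hat g(k)|^2$. Because of the uniform translation, the conditional second moment matrix of $G$, given the covariates and $S$, has entries
$$
\Gamma_{jl}=\sum_kp_ke_k(z_j-z_l).
$$
Its Frobenius norm satisfies
$$
E\|\Gamma\|_{\rm F}^2\le m\Big(\sum_kp_k\Big)^2+m^2\sum_kp_k^2\le m^2J^{-1-2a+o(1)}.
$$
Therefore
$$
E\|P_{\mathcal W}G\|^2=E\operatorname{tr}(P_{\mathcal W}\Gamma)\le\sqrt{K_n}\,E\|\Gamma\|_{\rm F}
\le mJ^{-a+o(1)}\sqrt{K_n/J}.
$$

Here $K_n=J^{\beta(1-r)+o(1)}$. By (S.4) and Markov's inequality, the second and third terms are smaller than the first by a power of $J$, with probability tending to one. This proves (S.6).

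Now suppose that the event in (2.1) occurs for $\eta_0=f$, with approximating vector $v$. Apply Markov's inequality to the choice of $S$. Except with conditional probability at most $1/\log n$,
$$
\sum_{i\in S}\ell\big(v_i-f(x_i)\big)\le\frac{mK_n\log n}n=mJ^{-\beta r+o(1)}.
$$
For normal errors, the left side is a sum of squares. For thick-tailed errors, the right side tends to zero by (S.5). No term is then truncated, and the left side is again a sum of squares.

Since $\beta r>a$, this is incompatible with (S.6). The event in (2.1) thus has probability tending to zero when averaged over $f$. Theorem 1 yields
$$
E_f\Big[E_{(f,\sigma_0)}\pi_n(\Delta\le n^{-r}\mid\mathcal D_n)\Big]^2\to0 \tag{S.7}
$$
along our sequence of sample sizes. Hence $r$ is not attainable. This proves Theorem 2(ii), and the inequality $r_{\rm KL}\le r_{\rm lin}$ in Theorem 2(i). ∎

For the step functions of Corollary 2.1, $f$ is $\eta_\tau$ with $\tau$ uniform. The second assertion of that corollary follows from (S.7) and Fatou's lemma.

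## S-4 Proof of the upper bounds in Theorem 2

The argument follows the usual prior mass and entropy method (Ghosal, Ghosh and van der Vaart, 2000). One extra condition is needed to obtain convergence in $h$.

### S-4.1 Finite-dimensional Gaussian priors

Let $\varphi_1,\dots,\varphi_K$ be real trigonometric polynomials, depending on $n$, with $K\le n$ and $\|\varphi_j\|_\infty\le n$. Consider the following condition.

**(M)** With high probability, every $v$ in their span with $\|v\|_\infty\le2n^3$ satisfies
$$
\int\rho(v)\le\frac Cn\sum_{i=1}^n\rho(v(x_i))+\frac Cn .
$$

**Lemma S-4.1.** *Suppose that (M) holds. Suppose also that every $\eta_0\in\mathcal F$ has an approximation $v^*=\sum_jw_j^*\varphi_j$ with $|w_j^*|\le1$ and $\int\rho(v^*-\eta_0)\le\varepsilon$. Let $\bar\varepsilon=\varepsilon+K\log n/n\le1$.*

*Take the prior $\eta=\sum_jw_j\varphi_j$ with independent standard normal $w_j$, and let $\sigma$ be uniform on a fixed compact interval around $\sigma_0$ in $(0,\infty)$. Then*
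$$
\sup_{\eta_0\in\mathcal F}E_{\theta_0}\pi_n\big(h>\bar\varepsilon\log^3n\mid\mathcal D_n\big)\to0 .
$$

*Proof.* The set $\{\|w-w^*\|_\infty\le n^{-3},\ |\sigma-\sigma_0|\le n^{-1}\}$ has prior mass at least $e^{-CK\log n}$. On it, $h\le C\bar\varepsilon$ by Lemma 2.1. So (P1) gives
$$
\int R_n\,d\pi_n\ge e^{-n\bar\varepsilon\log n}
$$
with high probability. The set $\{\|w\|>n\}$ has prior mass at most $2^{K/2}e^{-n^2/4}$, so by (P1) its posterior mass is negligible.

Put
$$
Q_n(\theta)=\frac1n\sum_i\rho\big(\eta(x_i)-\eta_0(x_i)\big)+(\sigma-\sigma_0)^2.
$$
Conditionally on the design, Lemma 2.1(i) gives $E\sqrt{R_n(\theta)}\le e^{-cnQ_n(\theta)}$.

With high probability, $\max_i|\epsilon_i|\le n^C$. On this event, $\log R_n$ and $nQ_n$ have Lipschitz constants polynomial in $n$ on the parameter set $\{\|w\|\le n\}$. Take a net of this set, of cardinality $e^{CK\log n}$, that approximates both functions to within one. Markov's inequality and a union bound show that, with high probability,
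$$
\log R_n(\theta)\le-cnQ_n(\theta)+CK\log n\qquad\text{whenever }\|w\|\le n .
$$
The posterior therefore concentrates on $\{\|w\|\le n,\ Q_n\le\bar\varepsilon\log^2n\}$.

By Markov's inequality, $Q_n(v^*,\sigma_0)\le\bar\varepsilon\log n$ with high probability. Applying (S.1) and (M) to $\eta-v^*$ gives $\int\rho(\eta-\eta_0)\le C\bar\varepsilon\log^2n$ on the preceding set. Lemma 2.1(i) completes the proof. ∎

### S-4.2 Verification of (M)

**Lemma S-4.2.** *Fix $\delta>0$. Condition (M) holds in each of the following cases.*

*(i) The errors are normal, and the $\varphi_j$ use at most $n^{1-\delta}$ frequencies in total.*

*(ii) The $\varphi_j$ use at most $n^{1/2-\delta}$ frequencies in total.*

*(iii) All their frequencies satisfy $|k|\le N$, where $N^d\le n^{1-\delta}$.*

*Proof.* Case (i) is (P2).

In case (ii), let $K'$ be the number of frequencies. Then $\|v\|_\infty^2\le K'\|v\|_2^2$. The monotonicity of $\rho(u)/u^2$ gives $\rho(\|v\|_\infty)\le K'\int\rho(v)$. By Chernoff's inequality, for each $v$,
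$$
P\Big(\frac1n\sum_i\rho(v(x_i))<\frac12\int\rho(v)\Big)\le e^{-n/(8K')}.
$$
The ball $\{\|v\|_\infty\le2n^3\}$ has an $n^{-1}$-net in supremum norm with at most $(5n^4)^{K'}$ points. A union bound and (S.1) give (M).

In case (iii), divide the unit cube into congruent cells of side $1/\lceil Nn^{\delta/(2d)}\rceil$. By Bernstein's inequality and Taylor's theorem, $v$ is within $1/n$ of an algebraic polynomial on each cell, of degree bounded in terms of $d$ and $\delta$.

Subdivide each cell into a sufficiently large fixed number of congruent subcells. By equivalence of norms on polynomials of bounded degree, the polynomial has at least half its maximal modulus throughout one subcell. At every point $x$ of that subcell,
$$
\sup_{\rm cell}|v|\le2|v(x)|+3/n .
$$
There are $O(n^{1-\delta/2})$ subcells. With high probability, each contains at least half its expected number of covariates. Summing over the cells and using (S.1) gives (M). ∎

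### S-4.3 Completion of the proof

Let $0<r<r_{\rm lin}$, and choose $\lambda$ with $r/a<\lambda<1-r$. If $a\ge1$, then $r/a<1/2$, and we also take $\lambda<1/2$.

Choose a symmetric set of $O(n^\lambda)$ frequencies outside which every $f\in\mathcal F$ has squared Fourier mass at most $n^{-r'}$, for some $r'>r$. Let the $\varphi_j$ be the corresponding functions $2\cos(2\pi k\cdot x)$ and $2\sin(2\pi k\cdot x)$.

Condition (M) follows from Lemma S-4.2(i) for normal errors, and from Lemma S-4.2(ii) when $a\ge1$. Since $\rho(u)\le u^2$, Lemma S-4.1 shows that $r$ is attainable. Together with Section S-3, this proves Theorem 2. ∎

## S-5 Proof of Theorem 3

### S-5.1 Approximation of the trigonometric system

Lemma S-5.2 below is a form of the non-rigidity theorem of Malykhin (2026). We include a proof because we need bounds on degrees and coefficients. It uses the chirp identity of Bluestein (1970), and the idea of Alman and Williams (2017) of approximating by a polynomial where a sum of bits is concentrated. Fourier estimates for binary digits similar to (S.8) appear in Bourgain (2013).

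Write $e(z)=e^{2\pi iz}$, $N=2^m$ and $M=N^d$. For a function $q$ on $\mathbb Z_N^d$, let
$$
\hat q(k)=M^{-1}\sum_\xi q(\xi)e(-k\cdot\xi/N),\qquad \|q\|_A=\sum_k|\hat q(k)|.
$$
Since $N$ is even, $\zeta(\xi)=e(\xi\cdot\xi/(2N))$ is well defined on $\mathbb Z_N^d$.

**Lemma S-5.1.** *For each $\varepsilon>0$ there is $\gamma\in(0,1)$ such that, for all large $m$, there are $q$ and $\Lambda\subset\mathbb Z_N^d$ with*
$$
\|q\|_A\le M^\varepsilon,\qquad|\Lambda|\le M^{1-\gamma},\qquad|q-\zeta|\le M^{-\gamma}\ \text{ outside }\Lambda .
$$

*Proof.* By taking tensor products and decreasing $\gamma$, it suffices to treat $d=1$. Write $\xi=\sum_{j<m}\xi_j2^j$ in binary. We first show that, for $0<\delta\le1$ and any set $S$ of digits,
$$
\Big\|\prod_{j\in S}\xi_j\Big\|_A\le(2/\delta)^{|S|+1}e^{\delta m}. \tag{S.8}
$$

Split the digits into consecutive blocks: the singletons in $S$, and at most $|S|+1$ runs outside $S$. The Fourier coefficient at $k$ factors over the blocks. A block of length $g$ starting at digit $p$ contributes $F(k2^p/N)$, where
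$$
F(z)=\tfrac12e(-z)\ \text{ for a singleton},\qquad F(z)=2^{-g}\sum_{0\le u<2^g}e(-uz)\ \text{ for a run}.
$$

If the lowest block has length $g$, all the other factors have period $N/2^g$ in $k$. Sum first over each residue class modulo $N/2^g$, and then repeat with the next block. This bounds the norm by the product, over blocks, of
$$
\sup_z\sum_{0\le l<2^g}|F(z+l2^{-g})|.
$$
For a singleton this quantity is one. For a run, $|F(z)|\le\min\{1,(2^{g+1}\operatorname{dist}(z,\mathbb Z))^{-1}\}$, so it is at most
$$
2+\sum_{l=1}^{2^{g-1}}\frac1l\le2+g\le(2/\delta)e^{\delta g}.
$$
This proves (S.8).

Discarding integer multiples of $2\pi$, we have $\zeta=e^{i\Psi}$ with
$$
\Psi(\xi)=\pi\sum_{j+l\le m}2^{j+l-m}\xi_j\xi_l .
$$
The coefficients sum to at most $2\pi m$, and changing one digit changes $\Psi$ by at most $4\pi$. Let $\bar\Psi$ be the average of $\Psi$, let $D=\lceil\delta m\rceil$, and define
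$$
\Lambda=\{|\Psi-\bar\Psi|>D/e^2\},\qquad q=e^{i\bar\Psi}\sum_{l<D}\frac{\{i(\Psi-\bar\Psi)\}^l}{l!}.
$$
The bounded differences inequality (McDiarmid, 1989) gives $|\Lambda|\le2Ne^{-c\delta^2m}$. Outside $\Lambda$, the Taylor remainder is at most $(D/e^2)^D/D!\le e^{-D}$.

As a polynomial in the digits, $q$ has degree at most $2D-2$. The absolute values of its coefficients sum to at most
$$
\sum_{l<D}\frac{(4\pi m)^l}{l!}\le\delta^{-D}e^{4\pi\delta m}.
$$
By (S.8), $\|q\|_A\le\exp\{C\delta\log(2/\delta)m\}$ for large $m$, with an absolute constant $C$. Choose $\delta$ small, and then $\gamma$ small. ∎

**Lemma S-5.2.** *Let $0<\varepsilon<1/2$, and take $\gamma$ from Lemma S-5.1. For large $m$, there are at most $M^{1-\gamma}$ trigonometric polynomials $\chi_\xi$, of degree less than $N$ and bounded by $\sqrt M$, such that for every $|k|\le N/4$,*
$$
e_k=\sum_\xi w_{k\xi}\chi_\xi+g_k+g_k',\qquad
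|w_{k\xi}|\le1,\quad \|g_k\|_1\le3^dM^{\varepsilon-1/2},\quad \|g_k'\|_2\le M^{-\gamma}.
$$

*Proof.* Completing the square gives $\sum_\xi\zeta(\xi)e(\xi\cdot y/N)=G\,\overline{\zeta(y)}$ for a constant $G$, and Parseval's identity gives $|G|=\sqrt M$. Hence, for $j\in\mathbb Z_N^d$,
$$
e(k\cdot j/N)=\zeta(k)\zeta(j)\overline{\zeta(j-k)}
=\frac{\zeta(k)\zeta(j)}G\sum_\xi\zeta(\xi)\,e\big(\xi\cdot(j-k)/N\big).
$$
Inside the sum, substitute $\zeta=(\zeta-q)1_\Lambda+q+(\zeta-q)1_{\Lambda^c}$. As functions of $j$, the three resulting terms have the following properties.

- The first is a combination of the functions $\zeta(j)e(\xi\cdot j/N)$, $\xi\in\Lambda$, with coefficients of modulus at most $M^{-1/2}(1+M^\varepsilon)\le1$.
- The second has mean absolute value $M^{-1/2}\|q\|_A\le M^{\varepsilon-1/2}$.
- The third has root mean square at most $M^{-\gamma}$, by Parseval's identity.

To pass to the cube, let $\mathcal V$ be the product de la Vallée Poussin kernel. Its Fourier coefficients lie in $[0,1]$, equal one for $|k|\le N/4$, and vanish for $|k|\ge N/2$. Also $\|\mathcal V\|_1\le3^d$. Consider the map
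$$
u\mapsto M^{-1}\sum_ju(j)\,\mathcal V(\cdot-j/N).
$$
With normalized counting measure on $\mathbb Z_N^d$, it has norm at most $3^d$ between the $L^1$ spaces and at most one between the $L^2$ spaces. It sends $e(k\cdot j/N)$ to $e_k$ when $|k|\le N/4$.

Apply it to the three terms, and let $\chi_\xi$ be the image of $\zeta(j)e(\xi\cdot j/N)$. This image has at most $M$ frequencies and $L^2$ norm at most one, so it is bounded by $\sqrt M$. ∎

### S-5.2 Proof of part (i)

Since $s<d/2$, we can choose $\varepsilon>0$ with $d(1/2-\varepsilon)>s$. With the corresponding $\gamma$, choose $\tau>0$ such that
$$
\tau\le\gamma,\qquad \tau d<2s,\qquad s\tau\le\min\{d\gamma,\ d(1/2-\varepsilon)-s\}.
$$
Let $N\asymp n^{1/(2s+(1-\tau)d)}$ be a power of two.

Given $f\in\mathcal B_s$, retain its Fourier terms with $|k|\le N^{1-\tau}$, and discard those with $|k|>N/4$. Replace each remaining $e_k$ by $\sum_\xi w_{k\xi}\chi_\xi$. Let $v^*$ be the real part of the result.

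The absolute values of the replaced coefficients sum to at most $N^{-s(1-\tau)}$. Therefore $f-v^*=f_1+f_2$, where
$$
\|f_1\|_1\le CN^{-s(1-\tau)-d(1/2-\varepsilon)}\le CN^{-2s},\qquad
\|f_2\|_2\le CN^{-s}+N^{-s(1-\tau)-d\gamma}\le CN^{-s}.
$$
Both thick-tailed laws have $\rho(u)\le\min(u^2,|u|)$. Hence
$$
\int\rho(f-v^*)\le4\|f_1\|_1+4\|f_2\|_2^2\le CN^{-2s}.
$$

Let the $\varphi_j$ consist of the real and imaginary parts of the $\chi_\xi$, and of the functions $2e_k$ with $|k|\le N^{1-\tau}$. There are $K\le CN^{(1-\tau)d}$ of them, and $v^*$ has coefficients bounded by one.

Since $\tau d<2s$, we have $N^d\le n^{1-\delta}$ for some $\delta>0$ and large $n$. So Lemma S-4.2(iii) gives (M). Lemma S-4.1 now gives convergence in $h$ at the rate
$$
n^{-2s/(2s+(1-\tau)d)}
$$
up to a power of $\log n$, uniformly over $\mathcal B_s$. ∎

### S-5.3 Proof of part (ii)

Suppose that some $r>2s/(2s+d)$ is attained. Let $N=\lceil n^{1/(2s+d)}\rceil$, $M=N^d$ and $A=(1+N)^{-s}$. Then $A^2\asymp M/n$, and this exceeds $n^{-r}$ by a power of $n$. The class $\mathcal B_s$ contains zero and the functions
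$$
f_k(x)=A\cos(2\pi k\cdot x),\qquad k\in\{1,\dots,N\}^d .
$$
Put $\|g\|_*^2=\int\min(g^2,1)$. The functional $\|\cdot\|_*$ satisfies the triangle inequality.

By conjugacy, a posterior draw has the form $\sum_is_i(x)y_i+Z(x)$. The vector $\mathbf s(x)=(s_i(x))_i$ does not depend on the responses. Given the design, $Z$ is a Gaussian process independent of the responses, and its law does not depend on $\eta_0$.

Let $\eta$ and $\tilde\eta$ be draws under $\eta_0=0$, using the same design and otherwise independent randomness. With $Sf=\sum_is_if(x_i)$, the function $\eta+Sf_k$ is a draw under $\eta_0=f_k$. By Lemma 2.1(ii), for each $k$,
$$
\|Sf_k-f_k\|_*^2\le Cn^{-r},\qquad \|\eta-\tilde\eta\|_*^2\le Cn^{-r}, \tag{S.9}
$$
with probability tending to one uniformly in $k$.

Put $Q=\int\min(\|\mathbf s(x)\|^2,1)\,dx$. Given the design, $\eta(x)-\tilde\eta(x)$ is centred normal with variance at least $2\sigma_0^2\|\mathbf s(x)\|^2$. For a small $c\in(0,1)$, its modulus is therefore below $c\|\mathbf s(x)\|$ with probability at most $1/4$.

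By Markov's inequality, with conditional probability at least $1/2$, the points where this happens contribute at most half of $Q$. On that event $\|\eta-\tilde\eta\|_*^2\ge c^2Q/2$. So (S.9) implies $Q\le Cn^{-r}$ with probability tending to one.

By (P2), with probability tending to one, for all $x$,
$$
\frac1M\sum_k|Sf_k(x)|^2\le\frac{2nA^2}M\|\mathbf s(x)\|^2\le C\|\mathbf s(x)\|^2 .
$$
Hence $M^{-1}\sum_k\|Sf_k\|_*^2\le CQ\le Cn^{-r}$.

Choose $k$ uniformly at random. Markov's inequality and (S.9) give $\|f_k\|_*^2\le n^{-r}\log n$ with probability tending to one. But $\|f_k\|_*^2=A^2/2$ for every $k$, which is a contradiction. ∎
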